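# Mode Collapse Is the Only Obstruction to Finetuning a Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward finetuning of a denoising diffusion is a nonconvex problem whose gradients are computed on the model's own samples. We describe its approximate stationary points, for arbitrary bounded data and bounded Lipschitz rewards. Each one is close to the optimal sampler conditioned on ending in a bottleneck set of the target, and every bottleneck set yields such a point. An expressive model can therefore stall only by dropping modes, and the modes it keeps have the right shapes and relative weights. We deduce that the single-loop queue algorithm of Implicit Diffusion, with finite batches, approaches such restrictions of the target. If the reward is switched on gradually within the same loop, the last iterate reaches the global optimum, up to approximation error. This requires neither isoperimetry nor coverage of the target by the pretrained model. The cost is polynomial, except for a necessary exponential dependence on the rate at which the reward inflates rare, isolated modes.

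## 1 INTRODUCTION

Reward finetuning starts from a diffusion model with output law $\nu_0$ and optimizes an expected reward $R$ with a Kullback-Leibler (KL) penalty. The optimum is the tilted law $\nu_1\propto e^R\nu_0$. Marion et al. (2025) proposed to run this optimization in a single loop, using a queue of partly denoised samples. They analyzed the queue for one-dimensional Gaussian data, left general data and finite batches open, and observed mode collapse in their experiments.

What does such a method converge to, and when is the limit the optimum? The difficulty is that the gradient carries no information about states that the model does not visit. Analyses of policy gradient get around this by assuming that the training distribution covers the optimal one (Kakade and Langford, 2002; Agarwal et al., 2021). Analyses of Langevin dynamics assume an isoperimetric inequality. Both assumptions have exponentially bad constants in the case of interest, where the data are multimodal and the reward moves samples far from their pretrained range. Appendix C discusses further related work.

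**Main Contributions.**

- We **characterize approximate stationary points** in terms of bottleneck sets of the target, with no assumption on its shape (Theorem 4.1).
- We show that the **queue algorithm with finite batches** reaches such points (Theorem 4.4).
- We prove **global convergence when the reward is annealed** (Theorem 4.7). Moving mass within modes, or between modes of non-negligible weight, has polynomial cost. Only the growth of rare, isolated modes has exponential cost, and Section 5 shows that the algorithm cannot avoid it.

**Notation.** We write $\mathbb W$ for Wiener measure on paths $[0,1]\to\mathbb R^d$, $\nu(f)$ for $\int f\,d\nu$, and $\mathrm{TV}\in[0,1]$ for total variation distance. A law has Poincaré constant $C_P$ if $\mathrm{Var}(f)\le C_P\,\mathbb E|\nabla f|^2$ for all Lipschitz $f$. The letter $C$ denotes universal constants. The letter $c$ denotes quantities bounded by a universal polynomial in the parameters $D$ and $S$ introduced below. Neither depends on the dimension.

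## 2 PROBLEM PRESENTATION

### 2.1 Denoising diffusion

A bounded Borel drift $m:[0,1]\times\mathbb R^d\to\mathbb R^d$ defines the sampler
$$dY_t=m(t,Y_t)\,dt+dB_t,\qquad Y_0=0. \tag{1}$$
We denote its path law by $P_m$ and the law of its output $Y_1$ by $\pi_m$.

Let $X$ be a data point, measured in units of the final noise level. The pretrained drift is the denoiser $m_0^\star(t,y)=\mathbb E[X\mid tX+B_t=y]$. Its path law $P_0^\star$ is that of $(tX+B_t)_t$, so $\nu_0$ is the law of $X+B_1$.

This is the usual reverse Ornstein-Uhlenbeck sampler with infinite horizon, stopped at noise level $\sigma$ (see Montanari, 2023). The usual time $s$ and state $x$ correspond to $t=\sigma^2/(e^{2s}-1)$ and $y=te^sx/\sigma$.

The following assumption is in force throughout.

**Assumption 2.1.** For some $D\ge2$, we have $|X|\le D/4$, and $R:\mathbb R^d\to[0,D^2]$ is $D/4$-Lipschitz.

Any bounded data and bounded Lipschitz reward satisfy it for some $D$, after adding a constant to $R$. For images, the data bound is of order $\sqrt d/\sigma$. We call $m$ *admissible* if $|m|\le D$, which amounts to clipping the denoiser. No regularity in $(t,y)$ is required.

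### 2.2 Optimization objective

For a reward strength $\lambda\in[0,1]$, the objective is
$$\ell_\lambda(m)=-\lambda\,\pi_m(R)+\mathrm{KL}(P_m\|P_0^\star).$$
Set $Z_\lambda=\nu_0(e^{\lambda R})$, $\nu_\lambda=e^{\lambda R}\nu_0/Z_\lambda$ and $P_\lambda^\star=e^{\lambda R(Y_1)}P_0^\star/Z_\lambda$. The law $P_\lambda^\star$ has an admissible drift $m_\lambda^\star$ (Appendix A.1), so the suboptimality of $m$ is
$$\mathcal E_\lambda(m)=\ell_\lambda(m)+\log Z_\lambda=\mathrm{KL}(P_m\|P_\lambda^\star)\ \ge\ \mathrm{KL}(\pi_m\|\nu_\lambda). \tag{2}$$
The goal is to make $\mathcal E_1$ small.

**Definition 2.2 (Bottlenecks).** The *shell* of a Borel set $E$ is $\partial E=\{y\notin E:\mathrm{dist}(y,E)<1/D\}$. The set $E$ is an *$\varepsilon$-bottleneck* of $\nu$ if $\nu(E)>0$ and $\nu(\partial E)\le\varepsilon\,\nu(E)$.

The whole space is a bottleneck. So is any union of well-separated modes.

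## 3 METHODS

### 3.1 Gradient estimation through sampling

Let $\langle u,u'\rangle_m=\mathbb E_{P_m}\int_0^1(u\cdot u')(t,Y_t)\,dt$, with norm $\|\cdot\|_m$.

**Lemma 3.1.** For admissible $m$ and $\lambda\in[0,1]$, there is a field $g=g_{m,\lambda}$ with $|g|\le10D^3$ such that, almost surely,
$$\log\frac{dP_m}{dP_\lambda^\star}=\mathcal E_\lambda(m)+\int_0^1g(t,Y_t)\cdot\big(dY_t-m(t,Y_t)\,dt\big). \tag{3}$$
The derivative of $\ell_\lambda$ at $m$ in a bounded direction $u$ is $\langle g,u\rangle_m$.

Thus $g$ is the gradient of $\ell_\lambda$. By (3), $\|g\|_m^2$ is the variance of the log-likelihood ratio under $P_m$, which can be estimated from the model's samples.

Now take a parametric family $(m_\theta)_{\theta\in\Theta}$ with $m_{\theta_0}=m_0^\star$. For a path $Y$, define
$$L_{\theta,\lambda}(Y)=\log\frac{dP_{m_\theta}}{dP_{m_{\theta_0}}}(Y)-\lambda R(Y_1),\qquad \Xi_\theta(Y)=\int_0^1\partial_\theta m_\theta^{\top}(dY_t-m_\theta\,dt).$$
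The density is explicit by Girsanov's formula. Put $\Gamma(Q,\theta,\lambda)=\mathrm{Cov}_Q(L_{\theta,\lambda},\Xi_\theta)$. By (3) and Itô's isometry,
$$\nabla_\theta\,\ell_\lambda(m_\theta)=\langle g,\partial_\theta m_\theta\rangle_{m_\theta}=\Gamma(P_{m_\theta},\theta,\lambda).$$
This is the path-space form of the covariance formula that Marion et al. use for Langevin dynamics. Two independent paths $Y,\tilde Y\sim Q$ give an unbiased estimate of $\Gamma(Q,\theta,\lambda)$:
$$\tfrac12\big(L_{\theta,\lambda}(Y)-L_{\theta,\lambda}(\tilde Y)\big)\big(\Xi_\theta(Y)-\Xi_\theta(\tilde Y)\big). \tag{4}$$

### 3.2 The optimization algorithm

Algorithm 1 is the finite-time algorithm of Marion et al., with estimator (4), a projection, and a schedule for the reward strength.

> **Algorithm 1 (Queue with a reward schedule).**
>
> *Input:* queue length $M$, batch size $2n$, step size $\eta$, schedule $0\le\lambda_0\le\dots\le\lambda_K\le1$.
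>
> Fill the queue with independent batches, run with $m_{\theta_0}$ up to times $0,1/M,\dots,1$.
>
> For $k=0,\dots,K-1$:
> 1. Remove the completed batch. Let $\hat\Gamma_k$ be the average of (4) over its $n$ pairs, at $(\theta_k,\lambda_k)$.
> 2. Advance all other batches in parallel by time $1/M$, using (1) with $m_{\theta_k}$. Add a new batch at time $0$.
> 3. Set $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k-\eta\hat\Gamma_k)$.
>
> *Output:* $\theta_K$.

## 4 THEORETICAL ANALYSIS

We first study the objective, then the algorithm. Proofs are in Appendix B.

### 4.1 Stationary points

Define the stationarity measure
$$\varepsilon_\lambda(m)=C_0D^2\,\|g_{m,\lambda}\|_m^{2/3},$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 4.1.** Fix $\lambda\in[0,1]$.

(i) If $m$ is admissible and $\varepsilon=\varepsilon_\lambda(m)\le1$, then $\nu_\lambda$ has an $\varepsilon$-bottleneck $\Omega$ such that
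$$\mathrm{TV}\big(P_m,\ P_\lambda^\star(\,\cdot\mid Y_1\in\Omega)\big)\le\varepsilon,\qquad \Big|\mathcal E_\lambda(m)-\log\frac1{\nu_\lambda(\Omega)}\Big|\le\varepsilon .$$

(ii) Conversely, let $\Omega$ be an $\varepsilon$-bottleneck of $\nu_\lambda$, with $0<\varepsilon<1$. There is a drift $m$, bounded by $D\big(1+2\log\frac1{\varepsilon\nu_\lambda(\Omega)}\big)$, such that
$$\|g_{m,\lambda}\|_m^2\le3\varepsilon,\qquad \mathrm{TV}\big(P_m,\ P_\lambda^\star(\,\cdot\mid Y_1\in\Omega)\big)\le2\varepsilon .$$

By (3), a small gradient makes the likelihood ratio nearly constant under $P_m$. Hence $P_m$ is close to $P_\lambda^\star$ conditioned on some set of paths. The content of (i) is that this set depends only on the endpoint and has a light shell.

To prove it, we run $m$ until time $1-\delta$, where $\delta=D^{-2}$, and finish with the optimal drift. We then superpose the two segments:
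$$Y'_t=Y_{(1-\delta)t}+\big(Y_{1-\delta+\delta t}-Y_{1-\delta}\big),\qquad t\in[0,1]. \tag{5}$$
This operation preserves $P_\lambda^\star$. It also removes a fraction $\delta$ of all the error that is not explained by the endpoint. On the other hand, each $Y'_t$ is a state of the model followed by a very short diffusion, so the model's own samples cover it. A small gradient then forbids $Y'$ from being much better than the model.

**Corollary 4.2.** Suppose $\nu_\lambda=\sum_iw_i\nu^i$, where each $\nu^i$ has Poincaré constant $C_P$. If $m$ is admissible and $\varepsilon'=(3+2C_PD^2)\,\varepsilon_\lambda(m)<1$, then for some nonempty index set $I$,
$$\mathrm{TV}\Big(\pi_m,\ \frac{\sum_{i\in I}w_i\nu^i}{\sum_{i\in I}w_i}\Big)\le\varepsilon'.$$

The bound does not involve the number of modes, their weights, or their separation beyond $D$. In contrast, approximate stationarity for Langevin dynamics leaves the weights of separated modes arbitrary (Balasubramanian et al., 2022).

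### 4.2 Convergence of the queue

Let $\bar m_\lambda$ be the pointwise projection of $m-g_{m,\lambda}$ onto the ball of radius $D$. It is one projected gradient step in function space. We ask that the parametrization can follow this step.

**Assumption 4.3.** The set $\Theta$ is closed and convex, and every $m_\theta$ is admissible. For some $S\ge1$, the Jacobian $\partial_\theta m_\theta(t,y)$ is bounded by $S$ and $S$-Lipschitz in $\theta$, in Frobenius norm. For every $\lambda$ and every $m=m_\theta$, some $\theta'\in\Theta$ with $|\theta'-\theta|\le S$ satisfies
$$\|m+\partial_\theta m_\theta(\theta'-\theta)-\bar m_\lambda\|_m\le\varepsilon_{\rm app}.$$

This is a form of approximate closure under policy improvement (Bhandari and Russo, 2024). The error is measured only on the current model's trajectories. For every $\varepsilon_{\rm app}>0$, some finite-dimensional family satisfies it (Appendix A.1).

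**Theorem 4.4.** Under Assumption 4.3, run Algorithm 1 with $K=Mn$, $\eta=1/(M\sqrt n)$ and any schedule. Then
$$\frac1K\sum_{k<K}\mathbb E\,\varepsilon_{\lambda_k}(m_{\theta_{k+1}})\le c\,n^{-1/16}+CD^6\varepsilon_{\rm app}^{1/4}.$$

Take $\lambda_k\equiv1$ and apply Theorem 4.1. For any bounded data, a typical iterate then approximately samples from $\nu_1$ restricted to a bottleneck.

### 4.3 Global convergence with an annealed reward

The relevant property of the path $(\nu_\lambda)$ is the way in which small sets gain mass.

**Assumption 4.5.** There are $A,\kappa\ge0$ and $\omega\in(0,1]$ such that, for all $\lambda$ and all Borel $E$ with $\nu_\lambda(E)\le\omega$,
$$\frac{d}{d\lambda}\nu_\lambda(E)\le A\,\nu_\lambda(\partial E)+\kappa\,\nu_\lambda(E).$$

The first term accounts for mass that enters through the shell. The second accounts for mass that appears in isolated regions.

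**Proposition 4.6.** Assumption 4.5 holds in the following cases.

(a) Always, with $A=0$, $\kappa=\sup R-\inf R$ and $\omega=1$.

(b) If $\partial_\lambda\nu_\lambda+\mathrm{div}(V_\lambda\nu_\lambda)=0$ against bounded Lipschitz functions, with $|V_\lambda|\le v$. Then $A=vD+D^2$, $\kappa=0$ and $\omega=1$.

(c) If $\nu_\lambda=\sum_iw_i(\lambda)\nu_\lambda^i$, where each $\nu_\lambda^i\propto e^{\lambda R}\nu_0^i$ has Poincaré constant $C_P$. Then, for any $\omega$, one can take $A=3D^2(1+C_PD^2)$ and any $\kappa\geq0$ such that
$$\frac d{d\lambda}\log w_i(\lambda)\le\kappa\quad\text{whenever }w_i(\lambda)<2\omega .$$
In particular, $\kappa=0$ if all weights stay at least $2\omega$.

**Theorem 4.7.** Under Assumptions 4.3 and 4.5, run Algorithm 1 with $K=Mn$, $\eta=1/(M\sqrt n)$ and $\lambda_k=k/K$. Then
$$\mathbb E\,\mathcal E_1(m_{\theta_K})\le e^{2\kappa}\,\frac{D^2(A+D^2)}{\omega^2}\Big(c\,n^{-1/16}+CD^6\varepsilon_{\rm app}^{1/4}\Big).$$

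Raising $\lambda$ increases the error at rate $\nu_\lambda(R)-\pi_m(R)$. For a general model, Pinsker's inequality bounds this rate by $D^2\sqrt{\mathcal E}$, which allows the error to become large even from zero. At a stationary point, Theorem 4.1 identifies the error with the mass of a dropped set that has a light shell. Assumption 4.5 then bounds the rate by about $\kappa\mathcal E$, and Grönwall's inequality applies.

## 5 EXAMPLES

**Neither coverage nor isoperimetry.** Let $X=(X',0)\in\mathbb R^{d-1}\times\mathbb R$, where $X'$ has finitely many atoms in the ball of radius $D/4$. Let $R'$ be $D/8$-Lipschitz with values in $[0,1]$, and set
$$R(y',y'')=R'(y')+\tfrac D8\big(D+\max(-D,\min(y'',D))\big).$$
Apply Proposition 4.6(c), with one component per atom. Each tilted component is a product of two factors.

- The first factor has Poincaré constant at most $e$, by bounded perturbation of a Gaussian.
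- The second has a potential $V$ with $V'(y)/(y-\lambda D/8)\ge8/9$. Its Poincaré constant is therefore universal, by Muckenhoupt's criterion (see Bakry et al., 2014).

The weights depend only on $R'$, so $\kappa=\omega=1$ works and the bound of Theorem 4.7 is polynomial.

Here $\mathrm{KL}(\nu_1\|\nu_0)$ is of order $D^2$, so importance sampling needs $e^{\Omega(D^2)}$ samples (Chatterjee and Diaconis, 2018). With two equally likely atoms at distance $D/2$, the Poincaré constant of $\nu_1$ is also $e^{\Omega(D^2)}$. In that case Theorem 4.1(ii) gives a drift of polynomial size that drops one atom and has an exponentially small gradient.

**The exponential dependence on $\kappa$ is necessary.** Let $d=1$, $D\ge32$ and $5\le\kappa\le D/4$. Let $X=D/4$ with probability $e^{-\kappa}$, and $X=0$ otherwise. Take $R(y)=\kappa\min(1,(y-D/8)_+)$. Assumption 4.5 holds with this $\kappa$, $A=0$ and $\omega=1$.

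We have $\nu_0(R\ne0)\le2e^{-\kappa}$, and (4) vanishes until a nonzero reward is seen. Hence $\theta_K=\theta_0$ with probability at least $1-4nKe^{-\kappa}$, for every parametrization and schedule. Yet
$$\mathcal E_1(m_0^\star)=\log Z_1-\nu_0(R)\ge\log1.98-2\kappa e^{-\kappa}>1/2.$$

**Limitations.** The sampler is integrated exactly within each slot of the queue. The parametrization is assumed to be expressive, and $S$ may be large. Theorem 4.1 does not depend on the gradient estimator, but Theorems 4.4 and 4.7 use (4) and do not cover the adjoint estimator. The exponents are not optimized, and we claim no speedup from the queue. Appendix B.7 allows for an inexact pretrained model.

# APPENDIX

**Organization of the Appendix.** Section A treats the gradient and its estimator. Section B proves the results of Section 4. Section C discusses related work.

We set $\delta=D^{-2}$ and write $H_sf(y)=\mathbb Ef(y+B_s)$. When $\lambda$ and $m$ are fixed, we drop them from $\nu_\lambda$, $P_\lambda^\star$, $m_\lambda^\star$, $\bar m_\lambda$ and $\mathcal E_\lambda(m)$.

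## A GRADIENTS

### A.1 Proof of Lemma 3.1

We have $P^\star=e^{-\phi(Y_1)}\mathbb W$, where
$$\phi(y)=-\log\mathbb E\,e^{X\cdot y-|X|^2/2}-\lambda R(y)+\log Z_\lambda$$
is $D/2$-Lipschitz. Any probability law of this form solves (1) with the Föllmer drift $\nabla\log H_{1-t}e^{-\phi}$ (Föllmer, 1985; Lehec, 2013). This drift is bounded by the Lipschitz constant of $\phi$. Hence $|m^\star|\le D/2$, and $v=m-m^\star$ satisfies $\frac12|v|^2\le\frac98D^2$. In particular, $\mathcal E\le\frac98D^2$.

**Construction.** We use the bound $|\nabla H_sf|\le\|f\|_\infty/\sqrt s$. Consider the equation
$$z_t=\int_t^1\nabla H_{s-t}F_s\,ds,\qquad F=\tfrac12|v|^2+m\cdot z .$$
Its right side is a contraction for the norm $\sup_te^{-b(1-t)}\|z_t\|_\infty$ when $b>\pi D^2$. It therefore has a bounded solution. Put $W_t=\int_t^1H_{s-t}F_s\,ds$, so that $z=\nabla W$.

For a Brownian motion $Y$ started at $(t,y)$, Itô's formula gives
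$$F_s(Y_s)=H_{s-t}F_s(y)+\int_t^s\nabla H_{s-u}F_s(Y_u)\cdot dY_u.$$
Integrating over $s$ with the stochastic Fubini theorem yields
$$\tfrac12\int_t^1|v|^2ds=W_t(y)+\int_t^1z\cdot(dY_s-m\,ds). \tag{6}$$
By an equivalent change of measure, (6) holds along every Itô process with unit diffusion and bounded adapted drift. Taking the drift $m$ and expectations shows that $0\le W\le\frac98D^2$ and $W_0(0)=\mathcal E$.

Girsanov's formula reads
$$\log\frac{dP_m}{dP^\star}=\int v\cdot(dY-m\,dt)+\frac12\int|v|^2dt.$$
Together with (6), it gives (3) with $g=v+z$. Differentiating the Girsanov density shows that the derivative of $\mathcal E$ in direction $u$ is
$$\mathbb E_{P_m}\Big[\log\frac{dP_m}{dP^\star}\int u\cdot(dY-m\,dt)\Big]=\langle g,u\rangle_m.$$

**Uniform bound.** Let $t'=\min(1,t+1/(16D^2))$, and write $W_t=H_{t'-t}W_{t'}+\int_t^{t'}H_{s-t}F_s\,ds$. The first term vanishes if $t'=1$. Therefore
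$$\|z\|_\infty\le4D\cdot\tfrac98D^2+\tfrac1{2D}\big(\tfrac98D^2+D\|z\|_\infty\big).$$
It follows that $|g|\le9D^3+\frac98D+\frac32D\le10D^3$. ∎

**Assumption 4.3 can be met.** We have $m-g=m_\lambda^\star-z$. The fields $z$ are uniformly Hölder, because $F$ is uniformly bounded. The map $\lambda\mapsto m_\lambda^\star$ is Lipschitz in supremum norm, and the marginals of admissible samplers are uniformly tight. By Arzelà-Ascoli, finitely many fields $\bar m_\lambda$ approximate all the others within $\varepsilon_{\rm app}$, in every norm $\|\cdot\|_m$. Their convex hull with $m_0^\star$ satisfies the assumption for some finite $S$.

### A.2 Regularity of the estimator

**Lemma A.1.** Under Assumption 4.3, the statistic (4) has second moment at most $c$ under any admissible drift. For admissible $m,m'$,
$$|\Gamma(P_m,\theta,\lambda)-\Gamma(P_{m'},\theta',\lambda)|\le c\,\big(\|m-m'\|_\infty+|\theta-\theta'|\big).$$
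In particular, $\theta\mapsto\nabla_\theta\ell_\lambda(m_\theta)$ is $c$-Lipschitz.

*Proof.* Under $P_m$, each of $L_{\theta,\lambda}$ and $\Xi_\theta$ is the sum of a term bounded by $c$ and an Itô integral whose integrand is bounded by $c$. The same holds for their difference quotients in $\theta$. The Burkholder-Davis-Gundy inequality bounds all their $L^4$ norms by $c$. So (4) is bounded by $c$, and $c$-Lipschitz in $\theta$, in $L^2(P_m^{\otimes2})$.

For any statistic $T$, Cauchy-Schwarz and the bound of the squared Hellinger distance by KL give
$$|\mathbb E_QT-\mathbb E_{Q'}T|\le\sqrt{\mathrm{KL}(Q\|Q')}\,\big(\|T\|_{L^2(Q)}+\|T\|_{L^2(Q')}\big).$$
Apply this with $\mathrm{KL}(P_m^{\otimes2}\|P_{m'}^{\otimes2})\le\|m-m'\|_\infty^2$. ∎

## B THEORETICAL ANALYSIS

### B.1 Processes covered by the model

Let $m$ be admissible, with marginals $p_t$. Say that a process $Y'$ *shadows* $m$ if the following holds for each $t$. The variable $Y'_t$ is the value at time $t$ of a process $d\tilde X_s=\alpha_s\,ds+dB_s$, started with law $p_u$ at some time $u\in[(t-\delta)_+,t]$, with adapted drift $|\alpha|\le3D/2$. This process and its filtration may depend on $t$.

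**Lemma B.1.** If $Y'$ shadows $m$, then for $0\le F\le\bar F$ and $q>1$,
$$\mathbb E\int_0^1F(t,Y'_t)\,dt\le e^{4(q-1)}\,\bar F^{1/q}\Big(\mathbb E_{P_m}\int_0^1F(t,Y_t)\,dt\Big)^{1-1/q}.$$

*Proof.* Fix $t$. By Girsanov's theorem, there is an equivalent measure $\mathbb Q$ under which $\tilde X$ has the same initial law and has drift $m(s,\tilde X_s)$. By weak uniqueness, $\tilde X_t\sim p_t$ under $\mathbb Q$.

The density $d\mathbb P/d\mathbb Q$ is an exponential $\mathbb Q$-martingale. Its integrand is bounded by $5D/2$, on an interval of length at most $\delta$. Its $L^q(\mathbb Q)$ norm is therefore at most $e^{25(q-1)/8}$. Hölder's inequality gives
$$\mathbb EF(t,Y'_t)\le e^{4(q-1)}\bar F^{1/q}\,p_t(F(t,\cdot))^{1-1/q}.$$
Integrate over $t$ and apply Jensen's inequality. ∎

### B.2 Proof of Theorem 4.1

**Step 1: no shadowing process is much better than the model.** By Girsanov's formula and (3),
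$$\log\frac{dP_{m-g}}{dP^\star}=\mathcal E-\frac12\int_0^1|g(t,Y_t)|^2dt .$$
Let $Y'$ shadow $m$ and have law $P'$. Since $\mathrm{KL}(P'\|P_{m-g})\ge0$, Lemma B.1 with $q=3$ gives
$$\mathcal E-\mathrm{KL}(P'\|P^\star)\le\frac12\,\mathbb E\int_0^1|g(t,Y'_t)|^2dt\le CD^2\|g\|_m^{4/3}. \tag{7}$$

**Step 2: the superposed process shadows the model.** Put $\tau=1-\delta$. Let $Y$ follow $m$ on $[0,\tau]$ and $m^\star$ on $[\tau,1]$, and define $Y'$ by (5). For fixed $t$, set
$$\tilde X_{\tau t+s}=Y_{\tau t}+Y_{\tau+s}-Y_\tau,\qquad0\le s\le\delta t .$$
In the filtration $(\mathcal F_{\tau+s})_s$ of $Y$, this is an Itô process with drift bounded by $D/2$. It starts from $p_{\tau t}$ at time $\tau t$, and it equals $Y'_t$ at time $\tau t+\delta t=t$. So (7) applies.

**Step 3: the error of the superposed process.** Let $\rho=dp_\tau/dp_\tau^\star$, where $p_\tau^\star$ is the marginal of $P^\star$. Let $\hat\rho(Y_1)=\mathbb E_{P^\star}[\rho(Y_\tau)\mid Y_1]$. Then $Y'_1=Y_1$ has law $\hat\rho\nu$. Put
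$$a=\mathrm{KL}(p_\tau\|p_\tau^\star),\qquad\hat a=\mathrm{KL}(\hat\rho\nu\|\nu).$$
By data processing, $\hat a\le a\le\mathcal E$.

Define the normalized bridges of the two segments:
$$\beta_t=\frac{Y_{\tau t}-tY_\tau}{\sqrt\tau},\qquad\beta'_t=\frac{Y_{\tau+\delta t}-Y_\tau-t(Y_1-Y_\tau)}{\sqrt\delta}.$$
Then $Y'_t-tY'_1=\sqrt\tau\,\beta_t+\sqrt\delta\,\beta'_t$.

Let $\mathbb B$ be the law of the standard Brownian bridge. The density $dP^\star/d\mathbb W$ depends only on $Y_1$. So under $P^\star$, the bridges $\beta$ and $\beta'$ are independent, have law $\mathbb B$, and are independent of $(Y_\tau,Y_1)$.

The process of Step 2 follows $P^\star$ after time $\tau$. For this process, therefore, $\beta'\sim\mathbb B$ is independent of $(\beta,Y_\tau,Y_1)$, and $\beta$ is independent of $Y_1$ given $Y_\tau$. The chain rule on $[0,\tau]$ gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\beta\mid Y_\tau)\,\|\,\mathbb B\big)\le\mathcal E-a .$$

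We use the entropy decay of the Ornstein-Uhlenbeck semigroup, which follows from the Gaussian log-Sobolev inequality (Bakry et al., 2014, Chapter 5). It states that if $\xi\sim\mu$ and $\xi'\sim\mathbb B$ are independent, then
$$\mathrm{KL}\big(\mathrm{Law}(\sqrt\tau\,\xi+\sqrt{1-\tau}\,\xi')\,\|\,\mathbb B\big)\le\tau\,\mathrm{KL}(\mu\|\mathbb B).$$
It holds on path space because KL is the supremum of its finite-dimensional versions.

Now decompose $P'$ into endpoint and bridge. By convexity, conditioning the bridge on $Y_\tau$ in addition to $Y_1$ can only increase its expected divergence from $\mathbb B$. Hence $\mathrm{KL}(P'\|P^\star)\le\hat a+\tau(\mathcal E-a)$, and
$$\mathcal E-\mathrm{KL}(P'\|P^\star)\ge\delta(\mathcal E-a)+(a-\hat a)\ge\delta(\mathcal E-\hat a).$$
Combining this with (7) and $\|g\|_m\le10D^3$, we obtain
$$\gamma:=\|g\|_m+\sqrt{\mathcal E-\hat a}\le CD^2\|g\|_m^{2/3}.$$
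We fix $C_0$ so that $52\gamma\le\varepsilon$.

**Step 4: construction of the set.** Work with the norm $N(f)=e^{\mathcal E}\,\mathbb E_{P^\star}|f|$ and the variables
$$Z=e^{-\mathcal E}\frac{dP_m}{dP^\star},\qquad J=\mathbf 1_{\{Z\ge1/2\}},\qquad U=e^{-\mathcal E}\rho(Y_\tau),\qquad V=e^{-\mathcal E}\hat\rho(Y_1).$$
Pointwise, $|1-J/Z|\le2|\log Z|$. So (3) gives
$$N(Z-J)\le2\,\mathbb E_{P_m}|\log Z|\le2\|g\|_m.$$
We also have
$$\mathrm{KL}\big(P_m\,\|\,\rho(Y_\tau)P^\star\big)=\mathcal E-a,\qquad\mathrm{KL}\big(\rho(Y_\tau)P^\star\,\|\,\hat\rho(Y_1)P^\star\big)=a-\hat a .$$
By Pinsker's inequality, $N(Z-U)$ and $N(U-V)$ are at most $\sqrt{2(\mathcal E-\hat a)}$. In particular, $N(U-J)\le2\gamma$.

Let $h(y)=\mathbb E_{P^\star}[\min(U,1)\mid Y_1=y]$. Then $N(V-h(Y_1))\le N((U-1)_+)\le N(U-J)$. The triangle inequality gives
$$N(h(Y_1)-J)\le6\gamma .$$
Under $P^\star$ and given $Y_1=y$, the law of $Y_\tau$ is $\mathcal N(\tau y,\tau\delta I)$. Thus $h$ is a Gaussian average of a $[0,1]$-valued function, and $|\nabla h|\le\sqrt{\tau/(2\pi\delta)}\le D/2$.

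Take $\Omega=\{h\ge3/4\}$. On $\partial\Omega$ we have $1/4\le h\le3/4$. Both $\mathbf 1_{\partial\Omega}(Y_1)$ and $|\mathbf 1_\Omega(Y_1)-J|$ are therefore at most $4|h(Y_1)-J|$. It follows that
$$e^{\mathcal E}\nu(\partial\Omega)\le24\gamma\le\varepsilon/2,\qquad N(\mathbf 1_\Omega(Y_1)-Z)\le26\gamma\le\varepsilon/2 .$$
Since $N(Z)=1$, we get $|e^{\mathcal E}\nu(\Omega)-1|\le\varepsilon/2\le1/2$. This gives $\nu(\partial\Omega)\le\varepsilon\nu(\Omega)$ and $|\mathcal E+\log\nu(\Omega)|\le\varepsilon$. Normalizing $\mathbf 1_\Omega(Y_1)$ to have norm one moves it by at most $\varepsilon/2$, which gives the bound in total variation. This proves (i).

**The converse.** Let $s=2\log\frac1{\varepsilon\nu(\Omega)}$ and $\psi=s\min(1,D\,\mathrm{dist}(\cdot,\Omega))$. Let $m$ be the Föllmer drift of the law proportional to $e^{-\psi(Y_1)}P^\star$. It is bounded by $D/2+sD$, so Lemma 3.1 applies with a larger value of $D$.

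The normalizing constant is at least $\nu(\Omega)$. For $x\ge0$, we have $x^2e^{-x}\le4e^{-2}$ and $x^2e^{-x/2}\le16e^{-2}$. Hence
$$\|g\|_m^2=\mathrm{Var}_{\pi_m}(\psi)\le\frac{4e^{-2}\nu(\partial\Omega)+s^2e^{-s}}{\nu(\Omega)}\le20e^{-2}\varepsilon\le3\varepsilon .$$
The laws $P_m$ and $P^\star$ agree conditionally on $Y_1\in\Omega$. So the total variation distance in (ii) equals $\pi_m(\Omega^c)\le(\nu(\partial\Omega)+e^{-s})/\nu(\Omega)\le2\varepsilon$. ∎

### B.3 Proofs of Corollary 4.2 and Proposition 4.6

For a Borel set $E$, let $f_E=(1-D\,\mathrm{dist}(\cdot,E))_+$. If $\mu$ is absolutely continuous with Poincaré constant $C_P$, then
$$\mu(E)\big(1-\mu(E)-\mu(\partial E)\big)\le\mathrm{Var}_\mu f_E\le C_PD^2\mu(\partial E).$$
Hence
$$\mu(E)(1-\mu(E))\le(1+C_PD^2)\,\mu(\partial E). \tag{8}$$

**Corollary 4.2.** Take $\Omega$ and $\varepsilon$ from Theorem 4.1(i), and let $I=\{i:\nu^i(\Omega)\ge1/2\}$. By (8), the $L^1$ distance between $\mathbf 1_\Omega\nu$ and $\sum_{i\in I}w_i\nu^i$ is at most
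$$\sum_iw_i\min\big(\nu^i(\Omega),1-\nu^i(\Omega)\big)\le2(1+C_PD^2)\,\varepsilon\,\nu(\Omega).$$
This is less than $\nu(\Omega)$, so $I$ is nonempty. The normalized measures are within $2(1+C_PD^2)\varepsilon$ in total variation. Adding $\mathrm{TV}(\pi_m,\nu(\cdot\mid\Omega))\le\varepsilon$ concludes. ∎

**Proposition 4.6.** We have $\frac d{d\lambda}\nu_\lambda(f)=\mathrm{Cov}_{\nu_\lambda}(R,f)$, which gives (a).

For (b), note that $\mathrm{Cov}(R,f_E)\le vD\,\nu_\lambda(\partial E)$ and $|\mathrm{Cov}(R,f_E-\mathbf 1_E)|\le D^2\nu_\lambda(\partial E)$.

For (c), write $x_i=\nu_\lambda^i(E)$. Then
$$\frac d{d\lambda}\nu_\lambda(E)=\sum_iw_i'x_i+\sum_iw_i\mathrm{Cov}_{\nu_\lambda^i}(R,\mathbf 1_E)\le\sum_iw_i'x_i+D^2\sum_iw_ix_i(1-x_i).$$
If $w_i<2\omega$, then $w_i'x_i\le\kappa w_ix_i$. Otherwise $x_i\le1/2$ and $w_i'\le D^2w_i$, so $w_i'x_i\le2D^2w_ix_i(1-x_i)$. Sum over $i$ and apply (8). ∎

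### B.4 Clipping creates no further stationary points

The algorithm controls only the projected quantity $\mathrm{gap}_\lambda(m)=\langle g,m-\bar m\rangle_m$. The next lemma shows that this suffices.

**Lemma B.2.** For admissible $m$, we have $\|g\|_m^2\le CD^7\,\mathrm{gap}_\lambda(m)^{3/4}$.

*Proof.* Let $F=g\cdot(m-\bar m)$. The projection inequality and Lemma 3.1 give $|m-\bar m|^2\le F\le20D^4$.

Under $P_m$, write $dY_t=\alpha_t\,dt+dB_t$ with $\alpha_t=m(t,Y_t)$. Let $x_t$ be the vector in the direction of $\alpha_t$ with length $(|\alpha_t|-D/2)_+$. Put $\alpha'_t=\alpha_t-\delta x_t$ and $Y'_t=B_t+\int_0^t\alpha'_s\,ds$.

We check that $Y'$ shadows $m$. This is clear for $t\le\delta$. Otherwise, let $\zeta=Y'_{t-\delta}-Y_{t-\delta}$, so that $|\zeta|\le\delta D/2$. On $[t-\delta,t]$, the process $Y'_s-(t-s)\zeta/\delta$ runs from $Y_{t-\delta}$ to $Y'_t$, with drift at most $3D/2$.

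Next we compare the two costs
$$\mathcal E=\mathbb E\Big[\tfrac12\int|\alpha|^2dt+\phi(Y_1)\Big],\qquad\mathcal E'=\mathbb E\Big[\tfrac12\int|\alpha'|^2dt+\phi(Y'_1)\Big].$$
Since $\phi$ is $D/2$-Lipschitz,
$$\mathcal E'-\mathcal E\le\mathbb E\int\Big(-\delta|\alpha||x|+\tfrac{\delta^2}2|x|^2+\tfrac D2\delta|x|\Big)dt\le-\frac\delta2\,\mathbb E\int|x|^2dt .$$
The left side of (3) equals $\int m\cdot dY-\frac12\int|m|^2dt+\phi(Y_1)$. Evaluate (3) along $Y'$ and take expectations. With $m$ and $g$ evaluated at $(t,Y'_t)$, this gives
$$\mathcal E'-\mathcal E=\mathbb E\int\Big(g\cdot(\alpha'-m)+\tfrac12|\alpha'-m|^2\Big)dt\ge-\mathbb E\int F(t,Y'_t)\,dt .$$
The inequality holds because $\bar m$ minimizes the integrand over $|\alpha'|\le D$. Lemma B.1 with $q=4$ now yields $\mathbb E\int|x|^2dt\le CD^3\mathrm{gap}^{3/4}$.

By Markov's inequality under $dt\otimes P_m$, the set $\{|m|>3D/4\}$ has measure at most $CD\,\mathrm{gap}^{3/4}$. The set $\{|m-\bar m|\ge D/4\}$ has measure at most $16\,\mathrm{gap}/D^2$. Outside these two sets, $|\bar m|<D$, so $g=m-\bar m$ and $|g|^2=F$. We conclude using $|g|\le10D^3$ and $\mathrm{gap}\le CD\,\mathrm{gap}^{3/4}$. ∎

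### B.5 Proof of Theorem 4.4

Write $\ell_\lambda(\theta)$ for $\ell_\lambda(m_\theta)$. We may assume that $1/\eta$ exceeds the Lipschitz constant of $\nabla\ell_\lambda$. Otherwise $n\le c$, and both Theorems 4.4 and 4.7 hold after enlarging $c$. Define
$$e_k=\hat\Gamma_k-\nabla\ell_{\lambda_k}(\theta_k),\qquad d_k=(\theta_k-\theta_{k+1})/\eta .$$

**Error of the queue.** Set $\theta_j=\theta_0$ for $j<0$. The parameters $\theta_0,\dots,\theta_k$ depend only on batches removed before step $k$. Conditionally on those batches, the batch removed at step $k$ consists of independent paths with a common admissible drift. This drift equals $m_{\theta_{k-M+j}}$ on $[j/M,(j+1)/M)$.

It differs from $m_{\theta_k}$ by at most $S\eta\sum_{i=(k-M)_+}^{k-1}|\hat\Gamma_i|$ in supremum norm. Lemma A.1 bounds both the variance and the bias of $\hat\Gamma_k$:
$$\mathbb E|e_k|^2\le c/n+c\,\eta^2M^2\le c/n. \tag{9}$$

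**Evolution of the loss.** The projection satisfies
$$(\hat\Gamma_k-d_k)\cdot(\theta_{k+1}-\theta')\le0\qquad\text{for all }\theta'\in\Theta. \tag{10}$$
Taking $\theta'=\theta_k$ gives $\hat\Gamma_k\cdot d_k\ge|d_k|^2$. Smoothness and Young's inequality then give
$$\ell_{\lambda_k}(\theta_{k+1})\le\ell_{\lambda_k}(\theta_k)-\tfrac\eta4|d_k|^2+\eta|e_k|^2. \tag{11}$$
The loss is nonincreasing in $\lambda$, starts at a nonpositive value, and is at least $-D^2$. Summing (11) and using $\eta K=\sqrt n$, we get $\frac1K\sum_k\mathbb E|d_k|^2\le c/\sqrt n$.

**Conclusion.** Choose $\theta'$ from Assumption 4.3 at $(\theta_{k+1},\lambda_k)$. Then
$$\mathrm{gap}_{\lambda_k}(m_{\theta_{k+1}})\le\nabla\ell_{\lambda_k}(\theta_{k+1})\cdot(\theta_{k+1}-\theta')+10D^3\varepsilon_{\rm app}\le S(2|d_k|+|e_k|)+10D^3\varepsilon_{\rm app}, \tag{12}$$
where the second inequality uses (10) and smoothness. The average expected gap is thus at most $c\,n^{-1/4}+10D^3\varepsilon_{\rm app}$. By Lemma B.2, $\varepsilon_\lambda(m)\le CD^{13/3}\mathrm{gap}_\lambda(m)^{1/4}$. Jensen's inequality completes the proof. ∎

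### B.6 Proof of Theorem 4.7

By Proposition 4.6(a), we may assume $\kappa\le D^2$. Set
$$\Lambda=A+2\kappa+2D^2/\omega\le4(A+D^2)/\omega.$$

**Lemma B.3.** If $m$ is admissible and $\mathcal E_\lambda(m)\le\omega/2$, then
$$\nu_\lambda(R)-\pi_m(R)\le2\kappa\,\mathcal E_\lambda(m)+\Lambda\,\varepsilon_\lambda(m).$$

*Proof.* Let $\varepsilon=\varepsilon_\lambda(m)$. If $\varepsilon>\omega/2$, the right side exceeds $D^2$ and there is nothing to prove.

Otherwise, take $\Omega$ from Theorem 4.1(i), and let $E=(\Omega\cup\partial\Omega)^c$. Then $\partial E\subset\partial\Omega$ and $\nu(E)\le1-e^{-\mathcal E-\varepsilon}\le\omega$. By Assumption 4.5,
$$\nu(R)-\nu(R\mid\Omega)=\frac{\mathrm{Cov}_\nu(R,\mathbf 1_E+\mathbf 1_{\partial\Omega})}{\nu(\Omega)}\le\kappa\,\frac{1-\nu(\Omega)}{\nu(\Omega)}+(A+D^2)\varepsilon .$$
The last fraction is at most $e^{\mathcal E+\varepsilon}-1\le2(\mathcal E+\varepsilon)$. Finally, $|\nu(R\mid\Omega)-\pi_m(R)|\le D^2\varepsilon$. ∎

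Write
$$\mathcal E_k=\mathcal E_{\lambda_k}(m_{\theta_k}),\qquad\mathcal E_k^+=\mathcal E_{\lambda_k}(m_{\theta_{k+1}}),\qquad\varepsilon_k=\varepsilon_{\lambda_k}(m_{\theta_{k+1}}).$$
The error at $k=0$ vanishes. By (11), $\mathcal E_k^+\le\mathcal E_k+\eta|e_k|^2$.

By (2), we have $\partial_\lambda\mathcal E_\lambda(m)=\nu_\lambda(R)-\pi_m(R)$ and $\partial_\lambda^2\mathcal E_\lambda(m)=\mathrm{Var}_{\nu_\lambda}R\le D^4$. So whenever $\mathcal E_k^+\le\omega/2$, Lemma B.3 gives
$$\mathcal E_{k+1}\le\Big(1+\frac{2\kappa}K\Big)\mathcal E_k^++\frac{\Lambda\varepsilon_k}K+\frac{D^4}{K^2}.$$
Let $s_k=\eta|e_k|^2+\Lambda\varepsilon_k/K+D^4/K^2$ and $\Sigma=\sum_{k<K}s_k$. There are two cases.

- If $e^{2\kappa}\Sigma\le\omega/2$, induction on $k$ shows that $\mathcal E_k\le(1+2\kappa/K)^k\sum_{j<k}s_j$ and $\mathcal E_k^+\le\omega/2$. Hence $\mathcal E_K\le e^{2\kappa}\Sigma$.
- Otherwise, $\mathcal E_K\le\frac98D^2\le3D^2e^{2\kappa}\Sigma/\omega$.

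In both cases, $\mathcal E_K\le3D^2e^{2\kappa}\Sigma/\omega$. By (9) and Theorem 4.4,
$$\mathbb E\Sigma\le c/\sqrt n+\Lambda\big(c\,n^{-1/16}+CD^6\varepsilon_{\rm app}^{1/4}\big),$$
which proves the theorem. ∎

### B.7 Inexact pretraining

Theorems 4.4 and 4.7 remain valid if the condition $m_{\theta_0}=m_0^\star$ is replaced by
$$\sup_\theta\|m_{\theta_0}-m_0^\star\|_{m_\theta}\le\varepsilon_{\rm app}\le1.$$
Indeed, by Girsanov's formula, $\Delta=\log(dP_0^\star/dP_{m_{\theta_0}})$ has $L^2(P_{m_\theta})$ norm at most $3D\varepsilon_{\rm app}$. The algorithm now descends $\tilde\ell_\lambda=\ell_\lambda+\mathbb E_{P_{m_\theta}}\Delta$, and (9) to (11) hold for $\tilde\ell$.

In (12), replacing $\nabla\ell$ by $\nabla\tilde\ell$ costs
$$\big|\mathbb E[\Delta\,\Xi_\theta\cdot(\theta-\theta')]\big|\le3D\varepsilon_{\rm app}(2D+1),$$
which changes only $C$. In Section B.6, run the recursion on $\tilde\ell_\lambda+\log Z_\lambda+3D\varepsilon_{\rm app}$. This quantity dominates $\mathcal E_\lambda$, has the same derivatives in $\lambda$, and starts at $3D\varepsilon_{\rm app}$. It suffices to add that initial value to $\Sigma$.

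## C ADDITIONAL RELATED WORK

**Convergence of finetuning and policy gradient.** The optimum is known to be the only exact critical point (Domingo-Enrich et al., 2025). Theorem 4.1(ii) shows that approximate critical points behave differently. Han et al. (2024) prove linear convergence of a policy iteration for finetuning, with smooth scores and a KL weight large enough to make each step concave. Zhou and Lu (2023) prove global convergence of policy gradient flow on a torus, using a lower bound on the state density. Chen et al. (2026) study stationarity of the sampling dynamics, as opposed to training.

**Mode collapse and annealing.** Soletskyi et al. (2024) analyze collapse in variational inference for Gaussian mixtures. Carrillo et al. (2024) show that KL satisfies no gradient domination inequality in the Fisher-Rao metric. Blessing et al. (2025) obtain annealing from trust regions and find experimentally that it limits collapse.

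The mixture condition in Proposition 4.6(c) is inspired by analyses of tempering and sequential Monte Carlo (Woodard et al., 2009; Paulin et al., 2019). The transport condition in Proposition 4.6(b) is a uniform version of the action condition of Guo et al. (2025). Those methods apply Markov kernels designed for the target. Algorithm 1 takes only gradient steps, and Theorem 4.1 supplies the local equilibration.

**Tools.** The first inequality in (7) is a form of the performance difference lemma (Kakade and Langford, 2002). The variance in Section 3.1 is the log-variance divergence of Nüsken and Richter (2021). The shift in Lemma B.2 is a coupling by change of measure (Arnaudon et al., 2006). The descent estimate in Section B.5 follows Ghadimi et al. (2016). To our knowledge, the use of the superposition (5), the resulting classification of stationary points, and the global guarantee under Assumption 4.5 are new.
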